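# Signs do not matter in the complexity measure of the Vavasis–Ye algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $m\times n$ matrix of full row rank. The number $\bar\chi(A)$, whose logarithm governs the iteration bound of Vavasis and Ye, is the largest 2-norm of $A_B^{-1}A$ over the bases $B$ of $A$. Replacing the entries of one such matrix by their absolute values can multiply its norm by a factor of order $\sqrt m$. We prove that the maximum does not change at all: whatever is gained by discarding the signs is already attained after at most one pivot. This is false over the complex numbers. We deduce an exact min–max formula for the infimum of $\bar\chi$ over column scalings, which the known cycle formula determines only within a factor of $n$. We also show that one circuit and one cocircuit determine $\bar\chi(A)$ within a factor of two. Consequently, approximating $\bar\chi(A)$ within any constant factor is NP-hard even for node–arc incidence matrices.

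**Key words.** linear programming – complexity measure – pivoting – Camion basis – diagonal scaling

## 1. Introduction and preliminaries

Let $A\in\mathbb R^{m\times n}$ be the constraint matrix of the linear program

$$\min\{c^Tx:\ Ax=b,\ x\ge 0\}.$$

Throughout, $A$ is real, has rank $m<n$, and has no zero column. All norms are 2-norms and all logarithms have base 2. We write $|M|$ for the entrywise absolute value of a matrix or vector $M$, and $\mathcal D$ for the set of positive diagonal $n\times n$ matrices.

A *basis* is an index set $B$ for which $A_B$ is square and non-singular. Its *tableau* is $T^B=(t^B_{ij}):=A_B^{-1}A_N$, where $N$ is the complement of $B$. A *pivot* is a triple $(B,i,j)$ with $i\in B$, $j\in N$ and $t^B_{ij}\neq0$. It leads to the *adjacent* basis $B-i+j$.

The algorithm of Vavasis and Ye [13] solves the linear program in $O(n^{3.5}(\log\bar\chi(A)+\log n))$ iterations, where

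$$\bar\chi(A):=\sup_{D\in\mathcal D}\left\|A^T(ADA^T)^{-1}AD\right\|=\max_B\left\|A_B^{-1}A\right\|. \tag{1}$$

For the second equality see [11]. Tunçel [12] showed that $\bar\chi(A)$ is NP-hard to approximate within $2^{\mathrm{poly}(n)}$. (Section 5 corrects one step of that proof.) Later algorithms [3] depend only on

$$\bar\chi^*(A):=\inf_{D\in\mathcal D}\bar\chi(AD).$$

Both measures are usually studied through the *circuit imbalance* $\kappa(A)$, the largest absolute value of an entry of any tableau; see the survey [6]. Dadush, Huiberts, Natura and Végh [3] proved the following.

**Theorem 1.** *We have $\sqrt{1+\kappa(A)^2}\le\bar\chi(A)\le n\kappa(A)$. Moreover, $\inf_{D\in\mathcal D}\kappa(AD)$ is the largest geometric mean of $|t^{B_1}_{i_1i_2}|,|t^{B_2}_{i_2i_3}|,\dots,|t^{B_k}_{i_ki_1}|$ over all such cyclic sequences of pivots.*

Theorem 1 ignores the signs in the tableaux and loses a factor of $n$. We ask how much of $\bar\chi(A)$ depends on those signs. That is, what happens to (1) if cancellation is forbidden?

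For a single matrix the effect is large. Let $Q$ be orthogonal with entries $\pm1/\sqrt m$, and let $A=[I\,|\,Q]$. Taking absolute values raises the norm of the tableau $Q$ from $1$ to $\sqrt m$. It raises the norm of the orthogonal projection onto the row space from $1$ to $(1+\sqrt m)/2$. Our main result says that (1) is nevertheless unaffected.

We call $A$ *non-separable* if its columns cannot be split into two non-empty sets whose ranks add up to $m$.

**Theorem 2.** *Let $A$ be real.*

*(a) For every basis $B$ there is a basis $B'$, equal or adjacent to $B$, with*
$$\left\|\,|A_B^{-1}A|\,\right\|\le\left\|A_{B'}^{-1}A\right\|.$$

*(b) We have*
$$\bar\chi(A)=\max_B\left\|\,|A_B^{-1}A|\,\right\|=\sup_{D\in\mathcal D}\left\|\,|A^T(ADA^T)^{-1}AD|\,\right\|.$$

*(c) Suppose that $A$ is non-separable and that no pivot from $B$ increases $\|A_B^{-1}A\|$. Then $T^B\ge0$ after some columns of $A$ are multiplied by $-1$.*

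It is evident that $\bar\chi$ is invariant under sign changes of whole columns. Peña, Vera and Zuluaga [9] developed this observation into an identity with signed Hoffman constants. In (b), every entry may change its sign independently. For instance, suppose that the observations in a weighted least squares problem with design matrix $A^T$ range over a box with half-widths $r$. For any fixed weights, the fitted values then stay in a box whose vector of half-widths has norm at most $\bar\chi(A)\|r\|$. The general inequality $\|\,|M|\,\|\le\sqrt{\operatorname{rank}M}\,\|M\|$ would cost another factor of $\sqrt m$.

A basis with the property in (c) is called a *Camion basis*. Camion [2] proved that one always exists, and Shannon [10] studied the corresponding simplicial cells of hyperplane arrangements; see [8, Chapter 5]. Part (c) shows that, for non-separable $A$, the maximum in (1) is attained only at such bases.

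Theorem 2 yields an exact counterpart of the cycle formula. Call a random pivot $(B,i,j)$ *balanced* if the leaving index $i$ and the entering index $j$ have the same distribution. Let $H(\cdot\mid\cdot)$ denote conditional entropy.

**Theorem 3.** *For real $A$,*
$$\log\sqrt{\bar\chi^*(A)^2-1}=\max\left\{\mathbb E\log|t^B_{ij}|+\tfrac12H(j\mid B,i)+\tfrac12H(i\mid B,j)\right\},$$
*where the maximum is over all balanced random pivots.*

Circulations decompose into cycles, so deleting the two entropy terms gives the logarithm of the cycle formula in Theorem 1.

The factor $n$ in Theorem 1 also disappears if a circuit is paired with a cocircuit. A *circuit* is a non-zero vector of minimal support in the null space of $A$. A *cocircuit* is such a vector in the row space. Define

$$\eta(A):=\max\frac{\|g\|\,\|h\|}{|g|^T|h|},$$

where $g$ is a circuit, $h$ is a cocircuit, and their supports share exactly two indices.

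**Theorem 4.** *We have $\eta(A)\le\bar\chi(A)\le2\eta(A)$, and neither constant can be improved.*

**Corollary 1.** *For every constant $c\ge1$, approximating $\bar\chi(A)$ within a factor of $c$ is NP-hard for node–arc incidence matrices of connected directed multigraphs, with one row deleted.*

These matrices have $\kappa(A)=1$. Thus some of the hardness of $\bar\chi$ remains when every subdeterminant is $0$ or $\pm1$.

## 2. Review of the ingredients

For a basis $B$, let $P_B$ be the projection onto the coordinate subspace of $B$ along the null space of $A$. Its rows indexed by $B$ form $A_B^{-1}A$, and its other rows are zero. For a matrix $T$ with $t_{ij}\ne0$, put

$$T/ij:=T-\frac{1}{t_{ij}}(Te_j)(e_i^TT).$$

Row $i$ and column $j$ of $T/ij$ vanish. The remaining entries form the Schur complement of $t_{ij}$. The next two propositions are standard.

**Proposition 1.**

*(a) $\|A_B^{-1}A\|^2=1+\|T^B\|^2$ and $\|\,|A_B^{-1}A|\,\|^2=1+\|\,|T^B|\,\|^2$.*

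*(b) If $(B,i,j)$ is a pivot and $B'=B-i+j$, then $t^{B'}_{ji}=1/t^B_{ij}$ and $\|T^B/ij\|\le\|T^{B'}\|$.*

*(c) For $D\in\mathcal D$, the matrix $A^T(ADA^T)^{-1}AD$ is a convex combination of the matrices $P_B^T$.*

*Proof.* For (a), note that $A_B^{-1}A=[I\,|\,T^B]$ up to the order of the columns. For (b), the pivoting formulas give the stated entry and show that the Schur complement is a sub-matrix of $T^{B'}$. Part (c) is a consequence of the Cauchy–Binet formula; see [1,4]. □

Part (b) below is a finite form of the variational formula for the principal eigenvalue; compare [5].

**Proposition 2.**

*(a) If $S$ is symmetric and entrywise non-negative, and $S\psi\le\psi$ for some vector $\psi>0$, then $\|S\|\le1$.*

*(b) If $M\neq0$ is entrywise non-negative, then*
$$\log\|M\|=\max\left\{\mathbb E\log m_{ij}+\tfrac12H(j\mid i)+\tfrac12H(i\mid j)\right\},$$
*where the maximum is over all random pairs $(i,j)$ with $m_{ij}>0$.*

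*Proof.* (a) The matrix $\operatorname{diag}(\psi)^{-1}S\operatorname{diag}(\psi)$ is non-negative with row sums at most $1$. Hence the spectral radius of $S$, which equals $\|S\|$, is at most $1$.

(b) Let $(p_{ij})$ be the distribution, and let $y_i$ and $x_j$ be the square roots of its marginals. The expression in braces equals

$$\sum_{p_{ij}>0} p_{ij}\log\frac{y_im_{ij}x_j}{p_{ij}}.$$

By Jensen's inequality this is at most $\log(y^TMx)\le\log\|M\|$. Conversely, take non-negative unit singular vectors $y,x$ for the singular value $\|M\|$. Then $p_{ij}:=y_im_{ij}x_j/\|M\|$ has marginals $y_i^2$ and $x_j^2$, and it gives equality. □

## 3. The main result

We want to bound $\|\,|T|\,\|$ by Proposition 2(a), so we need a suitable positive vector. We take it from the diagonal of a resolvent of the signed matrix. If the pivot on $t_{ij}$ keeps the norm small, then the $(i,j)$ entry of this resolvent must be large and must have the sign of $t_{ij}$. When this holds for every pivot, no cancellation occurs on the diagonal of the resolvent equation.

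**Lemma 1.** *Every real matrix $T\neq0$ satisfies*
$$\|\,|T|\,\|\le\max\Big\{\|T\|,\ \max_{t_{ij}\ne0}\|T/ij\|\Big\}.$$

*Proof.* Zero rows and columns affect neither side, so we delete them. Both sides are positively homogeneous. It therefore suffices to prove $\|\,|T|\,\|\le1$ when the right-hand side is less than $1$.

Index the rows and the columns of $T$ by disjoint sets, and put

$$S:=\begin{bmatrix}0&T\\T^T&0\end{bmatrix},\qquad G:=(I-S)^{-1},\qquad K:=SGS.$$

Since $\|S\|=\|T\|<1$, the matrix $G$ is positive definite. From $SG=GS=G-I$ we get

$$K=G-I-S. \tag{2}$$

No column of $S$ is zero, so $\psi_k:=\sqrt{K_{kk}}$ is positive for every $k$. The diagonal of $S$ is zero, so (2) gives $\psi_k^2=G_{kk}-1$.

Fix $i,j$ with $t:=t_{ij}\ne0$, and let $\varepsilon$ be the sign of $t$. We claim that

$$\varepsilon G_{ij}\ge\psi_i\psi_j. \tag{3}$$

Put $u:=Se_i$ and $v:=Se_j$. Then

$$u^TGu=\psi_i^2,\qquad v^TGv=\psi_j^2,\qquad u^TGv=K_{ij}.$$

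The vectors $u$ and $v$ are non-zero and have disjoint supports. The Cauchy–Schwarz inequality is therefore strict, and

$$\theta:=1-\frac{\varepsilon K_{ij}}{\psi_i\psi_j}>0.$$

Replacing $T$ by $T/ij$ in the definition of $S$ produces $S-(uv^T+vu^T)/t$. Since $\|T/ij\|<1$, the matrix

$$R:=I-S+\frac{uv^T+vu^T}{t}$$

is positive definite. We test it on

$$w:=G\left(\frac{u}{\psi_i}-\frac{\varepsilon v}{\psi_j}\right).$$

Direct substitution gives

$$u^Tw=\theta\psi_i,\qquad v^Tw=-\varepsilon\theta\psi_j,\qquad w^T(I-S)w=2\theta.$$

Hence

$$0\le w^TRw=2\theta-\frac{2\theta^2\psi_i\psi_j}{|t|}.$$

As $\theta>0$, this says that $|t|\ge\theta\psi_i\psi_j=\psi_i\psi_j-\varepsilon K_{ij}$. By (2), $G_{ij}=K_{ij}+t$, and (3) follows.

Now take the diagonal of $G-I=SG$. By (3) and symmetry, every index $k$ satisfies

$$\psi_k^2=\sum_lS_{kl}G_{lk}\ge\psi_k\sum_l|S_{kl}|\,\psi_l.$$

Thus $|S|\psi\le\psi$. Proposition 2(a) gives $\|\,|T|\,\|=\|\,|S|\,\|\le1$. □

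*Proof of Theorem 2.* Part (a) follows from Lemma 1 applied to $T^B$, together with Proposition 1(a) and (b).

For (b), we have

$$\bar\chi(A)\le\sup_{D\in\mathcal D}\left\|\,|A^T(ADA^T)^{-1}AD|\,\right\|\le\max_B\|\,|P_B|\,\|\le\bar\chi(A).$$

The first inequality holds because $\|M\|\le\|\,|M|\,\|$. The second follows from Proposition 1(c), since $M\mapsto\|\,|M|\,\|$ is a norm that is invariant under transposition. The third is (a).

For (c), let $T:=T^B$ and form $S$ as in Lemma 1. The hypothesis and (a) give $\|\,|T|\,\|\le\|T\|$. Let $z$ be a unit eigenvector of $S$ for the eigenvalue $\|T\|$. Then

$$\|T\|=z^TSz\le|z|^T|S|\,|z|\le\|\,|T|\,\|\le\|T\|,$$

so equality holds throughout. In particular, $z_it_{ij}z_j\ge0$ for all $i,j$, and $|z|$ is a Perron vector of $|S|$.

The matrix $|S|$ is irreducible, since otherwise $[I\,|\,T]$ would split into blocks and $A$ would be separable. By the Perron–Frobenius theorem, $z$ has no zero entry. Multiplying column $k$ of $A$ by the sign of $z_k$, for every $k$, turns $T$ into $|T|$. □

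The restriction to real matrices is necessary. Let $\omega:=(1+\sqrt{-3})/2$ and

$$A=\begin{bmatrix}1&0&1&1\\0&1&1&\omega\end{bmatrix}.$$

All six maximal minors have modulus $1$. Hence every tableau has four entries of modulus $1$ and a determinant of modulus $1$, so its squared singular values are $2\pm\sqrt3$. For every basis,

$$\|A_B^{-1}A\|^2=3+\sqrt3<5=\|\,|A_B^{-1}A|\,\|^2.$$

## 4. The two formulas

*Proof of Theorem 3.* For a distribution $p$ on the pivots, let $f(p)$ be the expression to be maximized. Conditional entropy is continuous and concave in the joint distribution, so $f$ is continuous and concave. Define the linear map $\delta$ by

$$\delta_k(p):=\Pr(j=k)-\Pr(i=k),\qquad k=1,\dots,n.$$

Then $p$ is balanced exactly when $\delta(p)=0$. The uniform distribution is balanced, because reversing a pivot is an involution that exchanges $i$ and $j$.

Let $D=\operatorname{diag}(2^{u_1},\dots,2^{u_n})$. The tableaux of $AD$ have entries $2^{u_j-u_i}t^B_{ij}$. Apply Theorem 2(b) to $AD$, and then Propositions 1(a) and 2(b). This gives

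$$\log\sqrt{\bar\chi(AD)^2-1}=\max_p\left\{f(p)+u^T\delta(p)\right\}, \tag{4}$$

where $p$ ranges over the distributions that use a single basis. For a general $p$, the expression in braces is the average of its values at the conditional distributions given $B$. So (4) also holds with $p$ ranging over all distributions.

These distributions form a compact convex set, and the expression is concave in $p$ and linear in $u$. By the minimax theorem,

$$\inf_{u\in\mathbb R^n}\max_p\left\{f(p)+u^T\delta(p)\right\}=\max_p\inf_{u\in\mathbb R^n}\left\{f(p)+u^T\delta(p)\right\}=\max_{\delta(p)=0}f(p).\qquad\square$$

Every balanced random pivot certifies a lower bound on $\bar\chi^*(A)$, whatever the signs in its tableaux. For the uniform distribution, the logarithms cancel in pairs by Proposition 1(b). Let $a$ and $b$ be the numbers of non-zero tableau entries in the row and the column of a pivot. Then $\bar\chi^*(A)^2-1$ is at least the geometric mean of $ab$ over all pivots. This bound depends only on which sets of columns are bases.

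*Proof of Theorem 4.* Given a pivot $(B,i,j)$, write $T:=T^B$ and $t:=t_{ij}$, and put

$$g:=e_j-P_Be_j,\qquad h:=P_B^Te_i.$$

These are a circuit and a cocircuit, and their supports meet in $\{i,j\}$. We have $(g_i,g_j)=(-t,1)$ and $(h_i,h_j)=(1,t)$, so $|g|^T|h|=2|t|$.

Up to scalar multiples, every pair in the definition of $\eta(A)$ arises in this way. Indeed, suppose that the supports $C$ of $g$ and $C^*$ of $h$ meet in $\{i,j\}$. The columns outside $C^*$ have rank $m-1$ and include the independent set $C\setminus\{i,j\}$. Extend this set to $m-1$ independent columns outside $C^*$, and add $i$. The result is a basis $B$ with $C\subseteq B+j$ and $C^*\cap B=\{i\}$, as required.

For any $x$, the vector $P_Bx+g(h^Tx)/t$ is supported on $B':=B-i+j$, and it differs from $x$ by a null vector of $A$. Therefore $P_{B'}-P_B=gh^T/t$, and

$$\frac{\|g\|\,\|h\|}{2|t|}=\tfrac12\|P_{B'}-P_B\|\le\bar\chi(A).$$

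This proves the lower bound.

For the upper bound, fix $B$. Let $r_i$ and $c_j$ be the norms of row $i$ and column $j$ of $T$. If $t_{ij}\ne0$, then

$$4\eta(A)^2\ge\frac{(1+r_i^2)(1+c_j^2)}{t_{ij}^2}\ge1+\frac{r_i^2c_j^2}{t_{ij}^2}.$$

So $r_ic_j\le\Lambda|t_{ij}|$, where $\Lambda:=\sqrt{4\eta(A)^2-1}$. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives

$$y^TTx\le\Lambda\sum_{t_{ij}\ne0}\frac{|y_it_{ij}|}{r_i}\cdot\frac{|t_{ij}x_j|}{c_j}\le\Lambda.$$

By Proposition 1(a), $\bar\chi(A)\le2\eta(A)$.

It remains to show that the constants are sharp. Let $J$ be the $k\times k$ all-ones matrix and $A=[I\,|\,J]$. This matrix is totally unimodular, and its circuits and cocircuits have at most $k+1$ non-zero entries. Hence $\eta(A)\le(k+1)/2$, while $\bar\chi(A)\ge k$.

For the other constant, take

$$A=\begin{bmatrix}1&0&1&k\\0&1&2k&k^2\end{bmatrix}.$$

The three pairs of complementary bases have absolute determinants $(1,k^2)$, $(1,k^2)$ and $(k,2k)$. Tableau entries are ratios of determinants of adjacent bases. So each tableau has at most one entry $\pm k^2$, and its other entries are $O(k)$. Thus $\bar\chi(A)\le k^2+O(k)$, while the pivot $(\{1,2\},1,3)$ gives $\eta(A)\ge k^2$. □

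*Proof of Corollary 1.* Karger, Motwani and Ramkumar [7] proved that approximating the length of a longest path in an undirected graph within any constant factor is NP-hard. Take a graph whose longest path has $\ell\ge1$ edges. Add two nodes $s$ and $s'$, and join each to all the old nodes. If the graph now has $k$ edges, add $k$ parallel edges between $s$ and $s'$. Orient all edges arbitrarily, and let $A$ be the incidence matrix with one row deleted.

The circuits and cocircuits of $A$ are the multiples of the signed incidence vectors of cycles and minimal cuts. So $4\eta(A)^2$ is the largest product of the sizes of a cycle and a minimal cut that share exactly two edges.

Every cycle has at most $2\ell+4\le6\ell$ edges, and every cut has at most $2k$ edges. A longest path of the original graph extends to a cycle through $s$ and $s'$. The edges at $s$ form a minimal cut of size greater than $k$ that meets this cycle in two edges. Hence $\ell k\le4\eta(A)^2\le12\ell k$, and Theorem 4 gives

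$$\ell k/4\le\bar\chi(A)^2\le12\ell k.$$

A constant-factor approximation of $\bar\chi(A)$ would therefore give one of $\ell$. □

## 5. The measure $\chi$ and the augmented matrix

The companion measure $\chi(A):=\max_B\|A_B^{-1}\|$ does depend on cancellation. With $Q$ as in Section 1, we have $\chi([Q\,|\,Q])=1$ and $\|\,|Q^{-1}|\,\|=\sqrt m$. This may seem to conflict with Theorem 2, because [12] approximates $\chi(A)$ by $\bar\chi([A\,|\,\alpha I])/\alpha$ for large $\alpha$.

In fact that quotient tends to a different number. The bases of $[A\,|\,\alpha I]$ correspond to the square non-singular sub-matrices $C$ of $A$, of all orders including zero. As $\alpha\to\infty$, the inverse of the basis matrix tends to $C^{-1}$ padded with zeros. Hence

$$\lim_{\alpha\to\infty}\frac{\bar\chi([A\,|\,\alpha I])}{\alpha}=\max_C\|C^{-1}\|=:\chi^\circ(A).$$

Inequality (3) of [12] asserts that $\chi^\circ(A)\le\chi(A)$, and this can fail. For $k\ge4$ and

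$$A=\begin{bmatrix}1&k&k\\k&0&k\end{bmatrix},$$

we have $\chi(A)\le2/(k-1)$, whereas the entry $1$ gives $\chi^\circ(A)\ge1$. It is $\chi^\circ$ that is unaffected by taking absolute values, as the next statement shows.

**Corollary 2.** *Every real non-singular matrix $C$ of order $k\ge2$ has a non-singular sub-matrix $C'$ of order $k$ or $k-1$ with $\|\,|C^{-1}|\,\|\le\|C'^{-1}\|$. Consequently, $\chi^\circ(A)=\max_C\|\,|C^{-1}|\,\|$.*

*Proof.* Apply Lemma 1 to $T=C^{-1}$. If $t_{ij}\neq0$, then the Schur complement of $t_{ij}$ is the inverse of the matrix obtained from $C$ by deleting row $j$ and column $i$. □

The hardness theorem of [12] remains true, and we record a proof that avoids the inequality in question. Take a weakly connected digraph on $\nu$ nodes, with two distinguished nodes $s$ and $s'$, and add an arc from $s'$ to $s$. Let $F$ be the incidence matrix with one row deleted. Give the old arcs weight $1$ and the new arc weight $\epsilon-(\nu-1)$, where $0<\epsilon\le1/2$. With $w$ the vector of weights, put

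$$A=\begin{bmatrix}F&0\\w^T&1\end{bmatrix}.$$

Up to sign, every non-zero maximal minor is either $1$ or $w^Tz$, where $z$ is the signed incidence vector of a cycle.

If there is no directed Hamiltonian path from $s$ to $s'$, all these minors have absolute value in $[1/2,2\nu]$. Theorem 1 then gives $\bar\chi(A)\le4\nu n$. If there is such a path, it forms with the new arc a basis of determinant $\pm\epsilon$. This basis is adjacent to one of determinant $\pm1$, so $\bar\chi(A)\ge1/\epsilon$. Taking $1/\epsilon=8\nu n\,2^{\mathrm{poly}(n)}$ and multiplying the last row by this integer completes the reduction from the Hamiltonian path problem.
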